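# Fault-Adaptive Self-Stabilizing Vertex Cover Approximation via Spread Dual Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-stabilizing primal-dual algorithms of Emek, Gil, and Harlev (OPODIS 2022) have time bounds that depend on the maximum degree Δ, however mild the faults are. We ask whether Δ can be replaced by $k$, the largest number of nodes that fail in one closed neighborhood in one synchronous round. A failing node may behave arbitrarily, change its weight, lose edges, and gain edges to other failing nodes. We prove the following.

- For every fixed $\varepsilon>0$, a deterministic self-stabilizing algorithm outputs a $2(1+\varepsilon)$-approximate minimum weight vertex cover at all times from $O(\log k/\log\log k)$ rounds after the last fault, however long the faults went on. The nodes know a degree bound Δ but not $k$. The output may move between approximate solutions before it becomes fixed, within $O(\log\Delta/\log\log\Delta)$ rounds.
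- This dependence on $k\le\Delta+1$ is optimal among deterministic constant-factor approximation algorithms.
- For minimum weight dominating set in graphs of arboricity 2, every deterministic constant-factor approximation algorithm needs $\Omega(\log\Delta/\log\log\Delta)$ rounds to recover, already for $k=1$.

A message of the algorithm holds one node weight and $O(\log\Delta)$ further bits. The lower bounds allow unbounded messages.

**Keywords and phrases** self-stabilization, approximation algorithms, primal-dual, time adaptivity

## 1 Introduction

A self-stabilizing system [9] recovers from any state, and its running time is measured against the worst one. Faults in a large network are often far from this worst case. Many nodes may fail, and may keep failing for a long time, while each node sees only a few failures around it in any one round.

Emek, Gil, and Harlev [11] showed how to use linear programming duality in self-stabilizing approximation algorithms. The nodes store a dual solution, check it locally, and rebuild it where the check fails. For minimum weight vertex cover (MWVC) and fixed ε, this gives a $2(1+\varepsilon)$-approximation in $O(\log\Delta/\log\log\Delta)$ rounds, which is optimal from an arbitrary state [16]. Their dual solution can be fragile, however. One fault per neighborhood can erase all of it and force a computation from scratch (Section 3).

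We ask whether a dual solution can be maintained so that recovery depends only on the number of faults per neighborhood. For MWVC it can. A round with at most $k$ faults per neighborhood spoils the output for $O(\log k/\log\log k)$ rounds, and the effects of different rounds do not accumulate (Theorem 4.1). In particular, any period with $O(1)$ faults per neighborhood per round is followed by recovery in $O(1)$ rounds. The bound is tight for deterministic algorithms (Theorem 4.6).

For minimum weight dominating set (MWDS) in bounded arboricity graphs, the other covering problem of [11], no deterministic constant-factor algorithm has such a guarantee (Theorem 4.8). The two problems have nearly the same complexity from scratch, but behave very differently under sparse faults.

### 1.1 Model

The network has a fixed node set $V$, nonnegative integer weights, and degrees at most a known bound Δ. Each node has Δ ports, some of which may be vacant. It can read its own weight and learns everything else from messages. We write $N^+_G(v)$ for the closed neighborhood of $v$ in $G$.

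At the start of round $t$, an adversary *hits* a set $F_t\subseteq V$. It may change the weights of nodes in $F_t$, delete edges with an endpoint in $F_t$, and insert edges with both endpoints in $F_t$. Surviving edges keep their ports. Let $(G_t,w_t)$ be the resulting weighted graph. Each node outside $F_t$ then sends messages, receives messages, and updates its state, which includes its output. The nodes of $F_t$ send arbitrary messages and end the round in arbitrary states.

Round $t$ is *faulty* if $F_t\neq\emptyset$. Its *intensity* is
$$k_t=\max\{|N^+_G(v)\cap F_t| : v\in V,\ G\in\{G_{t-1},G_t\}\}.$$
Thus $k_t\le\min\{|F_t|,\Delta+1\}$, and a round of intensity 1 may hit a constant fraction of all nodes. An arbitrary initial state is modeled by a round 0 with $F_0=V$.

An $\alpha$-approximation algorithm has *recovery time* $\tau(\cdot)$ if, in every execution, its output at the end of round $t$ is a feasible $\alpha$-approximation for $(G_t,w_t)$ whenever
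$$t\ge s+\tau(k_s)\quad\text{for every faulty round } s\le t. \tag{1}$$
It *converges* in $R$ rounds if, once the faults stop, its global state is constant from $R$ rounds after the last faulty round onward.

### 1.2 Related Work

Recovery times that depend on the number of faults go back to Kutten and Peleg [18] and to Kutten and Patt-Shamir [17]. Counting faults per neighborhood follows Koo [15]. Requiring a correct output well before the state settles is in the spirit of safe convergence [14].

The closest adaptive result is due to Bitton et al. [6]. Their randomized algorithms for locally checkable problems stabilize in expected time $O(\log(f+\Delta))$ after $f$ nodes are manipulated in total. This includes maximal matching, and hence a 2-approximation for unweighted vertex cover. Their outputs are fixed once recovered, which ours need not be, but their bound depends on Δ and on the total number of faults.

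Censor-Hillel et al. [7] maintain a 2-approximate MWVC under edge changes and node insertions, starting from a correct state. They use $O(1)$ amortized rounds per change and $O(n)$ rounds in the worst case on $n$ nodes. To our knowledge, no earlier self-stabilizing MWVC algorithm has a recovery time that depends on the intensity alone.

Our algorithm uses several known ideas. Local checking of primal and dual variables comes from [11], and our bidding steps adapt those of Bar-Yehuda et al. [4]. Fractional solutions with many scales and some slack appear in dynamic data structures [5]. Keeping a computation in progress at every stage underlies the compiler of Awerbuch and Varghese [1, 19] and the framework of Bamberger et al. [3].

Our lower bounds use a version of the cluster trees of Kuhn, Moscibroda, and Wattenhofer [16, 8]. A converged algorithm may know the whole graph, so we need their bound to survive preprocessing, as in the Supported LOCAL model [20]. Such transfers are known for round elimination bounds [2]. We obtain ours by assigning cluster types at random. The resulting indistinguishability argument is an instance of the link between fractional isomorphism and branching processes (see [13]).

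## 2 Preliminaries

**Duality.** The dual of the MWVC linear program assigns a value $y_e\ge0$ to each edge, subject to $Y(v)\le w(v)$, where $Y(v)=\sum_{e\ni v}y_e$ is the *load* of $v$. Let $0\le\delta<1$. Suppose that $Y(v)\le(1+\delta)w(v)$ for all $v$, and that $Y(v)\ge(1-\delta)w(v)$ for all $v$ in a vertex cover $X$. Then $y/(1+\delta)$ is feasible, so weak duality gives
$$(1-\delta)\,w(X)\le 2\sum_e y_e\le 2(1+\delta)\,\mathrm{OPT}. \tag{2}$$
If $\delta\le\varepsilon/3$ and $\varepsilon\le1$, then $X$ is a $2(1+\varepsilon)$-approximation.

**High girth.** For all $d,g\ge3$ there is a finite $d$-regular graph of girth at least $g$ [12].

Logarithms are binary unless a base is shown. Inside asymptotic notation they are taken to be at least 1.

## 3 Our Technique

We first describe the obstacle. Take any graph $G'$, attach a private leaf to each node, and give all nodes weight 1. Put the nodes of $G'$ in the cover, with $y_e=1$ on the leaf edges and $y_e=0$ elsewhere. This is a converged state of the MWVC algorithm of [11]. Now hit the leaves and delete their edges, in a round of intensity 1. The state of each node of $G'$ then depends only on its degree. By [16], for suitable $G'$ the algorithm needs $\Omega(\log\Delta/\log\log\Delta)$ rounds to recover.

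We avoid this by building the dual solution in phases, from the most spread part to the most concentrated part. When a phase with parameter $K$ begins, no edge carries more than a $1/K^2$ fraction of the weight of either endpoint. Arbitrary damage to $K$ edges therefore changes the load of a node by at most a $1/K$ fraction of its weight. The next phase has parameter $\sqrt K$. Thus the long early phases withstand many faults, and only the short final phases are sensitive.

A node that is itself hit may lose all its variables, and must catch up without setting off a cascade of corrections. It does so by choosing a fresh spread solution on its own edges and imposing it on its neighbors. The tolerance of the local check widens from phase to phase, by enough that the neighbors can absorb this change. The increments have a small sum.

Finally, a new copy of the computation starts in every round. At any moment, some copy has finished its long phases and is about to begin the short ones.

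## 4 Results

### 4.1 Minimum Weight Vertex Cover

▶ **Theorem 4.1.** *For every $\varepsilon\in(0,1]$, there is a deterministic $2(1+\varepsilon)$-approximation algorithm for MWVC in the model of Section 1.1 with recovery time*
$$\tau(k)=O\!\left(\frac{\log k}{\log\log k}+\frac{\sqrt{\log(k/\varepsilon)}}{\varepsilon}\right).$$
*It converges within the same bound with Δ in place of $k$. It uses no identifiers, and each message consists of one weight and $O(\varepsilon^{-1}\log(\Delta/\varepsilon))$ further bits.*

**Parameters.** Let $\eta$ be the largest power of 2 with $\eta\le\varepsilon/24$, so that $\eta\le1/32$. For $i\ge0$ define
$$K_i=\eta^{-2^i},\qquad b_i=\log K_i,\qquad z_i=\sqrt{b_i},\qquad D_i=K_i^4,$$
$$T_i=\lceil 2z_i/\eta\rceil+\lceil\log_{z_i}(4D_i)\rceil,\qquad \delta_i=2\eta+3\sum_{j\ge i}1/K_j .$$
Set $D_{-1}=0$, and let $L\ge0$ be minimal with $D_L\ge\Delta$. Note that $\delta_0\le8\eta\le\varepsilon/3$. Since $b_i\ge5$, we have $z_i>2$ and $T_i\le 2z_i/\eta+4b_i+4$. Hence
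$$T_i+2\le 2b_i/\eta. \tag{3}$$

**Overview of the algorithm.** A *run* consists of phases $L,L-1,\dots,0$, in this order. Phase $i$ lasts $2T_i+2$ rounds and is given in Algorithm 1. Let $R_i=\sum_{j=0}^i(2T_j+2)$, so that a run lasts $R_L$ rounds.

In a run, a node $v$ of weight $w$ keeps a bit $x$, which says whether it is in the cover. For each port $p$ it keeps $c_p$, the smaller of the two endpoint weights, and a coefficient $a_p$. Its copy of the dual variable is $a_pc_p$, and its load is $Y=\sum_pa_pc_p$. It also keeps the set $H$ of ports leading to neighbors of weight at least $w$, and the subset $A\subseteq H$ leading to those it believes to be outside the cover. A run starts with $x=0$ and all $a_p=0$.

We call $v$ *$(\delta,d)$-valid* if its variables satisfy

1. $Y\le(1+\delta)w$;
2. if $x=1$, then $Y\ge(1-\delta)w$;
3. if $x=0$, then $|A|\le d$.

The function $\mathrm{trunc}_i$ keeps the $b_i+1$ most significant binary digits of a number. It multiplies the number by a factor in $[1-1/K_i,1]$.

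**Algorithm 1** Phase $i$ of a run. Code for a node $v$ of weight $w$.

```
Detection round
 1: for each port p: a_p ← trunc_i(min{a_p, 1/K_i²}); send ⟨w, x, a_p⟩ on p
 2: for each port p:
      if ⟨w', x', a'⟩ arrives on p then c_p ← min{w, w'}; a_p ← min{a_p, a'}
      else c_p ← 0; a_p ← 0
 3: H ← {ports that delivered w' ≥ w}; A ← {ports of H that delivered x' = 0}
 4: if v is not (δ_{i+1} + 2/K_i, 2D_i)-valid then              ▷ v resets
 5:     x ← 0; a_p ← 0 for all p
 6:     if |H| ≥ D_i then x ← 1; a_p ← 1/D_i for the first D_i ports of H

Correction round
 7: if v has reset then send ⟨x, a_p⟩ on each port p
 8: for each ⟨x', a'⟩ that arrives on a port p:
 9:     if v has reset then a_p ← min{a_p, a'} else a_p ← a'
10:     if p ∈ H then put p in A if x' = 0, and remove p from A otherwise

Bidding step (two rounds), repeated T_i times
11: if x = 0 and Y < w and D_{i-1} < |A| ≤ 4D_i then
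        send the bid q = η / 2^⌈log |A|⌉ on each port of A
12: for each bid q' that arrives on a port p, in port order:
        if x = 0 and Y < w then a_p ← a_p + q'; send ACCEPT on p
13: if v has bid in this step then for each p ∈ A:
        if ACCEPT arrives on p then a_p ← a_p + q else remove p from A
14: if Y ≥ w then x ← 1
```

The load $Y$ is always evaluated from the current variables. Malformed messages are ignored. In particular, line 8 requires $a'\in\{0,1/D_i\}$, and a bid must equal $\eta/2^h$ for an integer $h\ge0$ with $D_{i-1}<2^h\le4D_i$.

The full algorithm keeps $R_L$ slots at each node. Slot $j$ holds the state of a run after $j$ rounds. In every round, the node performs round $j$ of a run on the contents of slot $j-1$ and stores the result in slot $j$, for all $j$ simultaneously. Slot 0 stands for the constant initial state. The output is the bit $x$ in slot $R_L$. No clock is needed, and the output at the end of round $t$ is the result of the run occupying rounds $t-R_L+1,\dots,t$.

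**Analysis.** Fix a run. We begin with the guarantees that a node obtains regardless of how its neighbors behave.

▷ **Claim 4.2.** Suppose that $v$ is not hit in phase $i$.

(a) If $i\ge1$, then $v$ ends the phase with $a_p\le1/K_{i-1}^2$ for all $p$.

(b) If $v$ is $(\delta_i,3D_i)$-valid after the correction round, then it is $(\delta_i,D_{i-1})$-valid at the end of the phase.

*Proof.* (a) After the correction round, $a_p\le1/K_i^2$. Each step adds at most two bids to $a_p$, each at most $\eta/D_{i-1}=\eta/K_i^2$. By (3), $1+2\eta T_i\le1+4b_i\le K_i$. The final value is therefore at most $1/K_i=1/K_{i-1}^2$.

(b) During the bidding steps, $Y$ and $x$ never decrease, and $x$ changes to 1 only if $Y\ge w$. Condition 2 is therefore preserved.

The load grows only in a step that starts with $Y<w$. In such a step, line 12 leaves $Y\le(1+\eta)w$, and line 13 adds at most $|A|qw\le\eta w$. Since $\delta_i\ge2\eta$, condition 1 is preserved.

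For condition 3, suppose that the phase ends with $x=0$ and $|A|>D_{i-1}$. Then $Y<w$ throughout the bidding steps, and $v$ bids in each of them. Fewer than $\log_{z_i}(4D_i)$ steps shrink $|A|$ by a factor of at least $z_i$, because $|A|$ starts at most $3D_i$ and ends at least 1.

Consider any other step, and let $d$ be the size of $A$ at its start. More than $d/z_i$ bids of $v$ are accepted. Each raises $Y$ by $qw>\eta w/(2d)$, since $c_p=w$ for $p\in A$. Thus the step raises $Y$ by more than $\eta w/(2z_i)$. There are at least $2z_i/\eta$ such steps, which contradicts $Y<w$. ◁

▷ **Claim 4.3.** Let $u$ and $v$ be neighbors, neither of which is hit in phase $i$. At the end of the phase they hold the same coefficient for their edge, and both hold $c_p=\min\{w(u),w(v)\}$. Moreover, if $w(u)\ge w(v)$ and $u$ has $x=0$, then the set $A$ of $v$ contains the port leading to $u$.

*Proof.* Line 2 sets $c_p$ as stated and makes the coefficients equal. If exactly one endpoint resets, then both adopt its new coefficient. If both reset, then both take the minimum. Each accepted bid is added at both ends.

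Let $w(u)\ge w(v)$. After the correction round, the port of $v$ leading to $u$ is in $A$ exactly when $u$ has $x=0$. It leaves $A$ later only if $u$ declines a bid. In that case $u$ has $x=1$ or $Y\ge w(u)$, so it has $x=1$ from the end of that step to the end of the phase. ◁

Call a port *disturbed* in an interval $W$ of rounds if, for some $t\in W$, it leads to a node of $F_t$ in $G_{t-1}$ or in $G_t$. Each node has at most $2\sum_{t\in W}k_t$ such ports.

▶ **Observation 4.4.** *Let $p$ be a port of $v$ that is not disturbed in $W$. If $p$ leads to $u$ in the last round of $W$, then $u$ is not hit in $W$. If $v$ is not hit in $W$, then $p$ is vacant throughout $W$ or leads to the same node throughout $W$.*

Indeed, if $u$ is hit in a round of $W$, then either $p$ leads to $u$ in that round, or the edge is inserted later, in a round that hits $u$ again. If $v$ is not hit, then any change at $p$ requires hitting the other endpoint.

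Let $W_i$ consist of phase $i+1$ (if $i<L$) and the first two rounds of phase $i$. The next claim shows that corrections do not cascade.

▷ **Claim 4.5.** Suppose that, for every $0\le i\le L$, each node has at most $K_i$ ports disturbed in $W_i$. Then, for every $0\le i\le L$, each node that is not hit in phase $i$ is $(\delta_i,D_{i-1})$-valid at the end of that phase.

*Proof.* We use induction on $i=L,\dots,0$.

*Step 1: a node $v$ that is not hit in $W_i$ does not reset in phase $i$.* For $i=L$, it reaches line 4 with $x=0$, $Y=0$, and $|A|\le\Delta\le D_L$, so it passes the check.

Let $i<L$. By the induction hypothesis and Claim 4.2(a), $v$ ends phase $i+1$ being $(\delta_{i+1},D_i)$-valid, with all $a_p\le1/K_i^2$. Let $Y^\circ$ and $A^\circ$ be its load and its set $A$ at that time. We examine the effect of lines 1–3 on each port, using Observation 4.4.

- An undisturbed vacant port contributes 0 to the load before and after, and does not enter $A$.
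- Any other undisturbed port leads to a fixed node that is not hit in $W_i$. By Claim 4.3, both endpoints hold the same coefficient, and they truncate it in the same way. The value $c_p$ is unchanged. Hence $a_pc_p$ is multiplied by a factor in $[1-1/K_i,1]$. By the same claim, $p$ enters $A$ only if $p\in A^\circ$.
- A disturbed port contributes a value in $[0,w/K_i^2]$ both before and after. There are at most $K_i$ such ports.

At line 4 we therefore have
$$(1-1/K_i)Y^\circ-w/K_i\le Y\le Y^\circ+w/K_i,\qquad |A|\le|A^\circ|+K_i .$$
The bit $x$ is unchanged. Thus $v$ is $(\delta_{i+1}+2/K_i,2D_i)$-valid and passes the check.

*Step 2: the conclusion for phase $i$.* Let $v$ be a node that is not hit in phase $i$. It may have entered the phase in any state. If it resets, then it ends the detection round either with $x=1$ and $Y=w$, or with $x=0$, $Y=0$, and $|A|\le|H|<D_i$. So, whether or not it resets, it ends that round $(\delta_{i+1}+2/K_i,2D_i)$-valid.

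By Step 1, only nodes hit in $W_i$ send messages in the correction round. By Observation 4.4, these reach $v$ only on disturbed ports, so there are at most $K_i$ of them. Each changes $Y$ by at most $w/K_i^2$ and $|A|$ by at most 1. Since $\delta_i=\delta_{i+1}+3/K_i$, node $v$ is $(\delta_i,3D_i)$-valid after the correction round. Claim 4.2(b) completes the induction. ◁

We can now prove the theorem.

*Proof of Theorem 4.1.* Let $\iota(k)$ be the least $i\ge3$ with $K_i\ge k^2$, and set $\tau(k)=R_{\iota(k)}$. Since $b_{i+1}=2b_i$, summing the phase lengths gives
$$R_i=O\big(b_i/\log b_i+\sqrt{b_i}/\eta\big).$$
Together with $b_{\iota(k)}\le\max\{8\log(1/\eta),4\log k\}$, this yields the stated bound on $\tau$.

Let $t$ satisfy (1), and consider the run that ends in round $t$. If it would start before round 0, prepend fault-free rounds to the execution. This is harmless, because round 0 hits all nodes.

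A faulty round $s$ in phase $m$ of this run satisfies $R_{\iota(k_s)}\le t-s<R_m$, so $\iota(k_s)\le m-1$. In particular, phase 0 has no faulty round. Moreover, if $s\in W_i$ is faulty, then $\iota(k_s)\le i$, so $i\ge3$ and $k_s\le\sqrt{K_i}$.

For $i\ge3$ we have $b_i\ge40$ and $1/\eta\le K_i^{1/8}$. By (3),
$$2|W_i|\le4(T_{i+1}+2)\le16b_i/\eta\le K_i^{3/8}K_i^{1/8}=\sqrt{K_i}.$$
Hence, for every $i$, each node has at most $2\sum_{s\in W_i}k_s\le K_i$ ports disturbed in $W_i$.

By Claim 4.5, all nodes end the run $(\delta_0,0)$-valid. By Claim 4.3, the endpoints of each edge $e$ agree on $y_e=a_pc_p$. Suppose that an edge $uv$ with $w(u)\ge w(v)$ has $x=0$ at both ends. By Claim 4.3, the set $A$ of $v$ is then nonempty, contrary to condition 3. So the output is a vertex cover, and by (2) it is a $2(1+\varepsilon)$-approximation.

Finally, $R_L$ rounds after the last fault, each slot $j$ holds the state after $j$ rounds of the fault-free run on the current graph. The global state is constant from then on. Since $b_L\le\max\{\log(1/\eta),\log\Delta\}$, the convergence bound follows. The message size is verified below. ◀

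**Message size.** A message has one fixed-length field for each round of a run. The weight is sent once and shared by all runs. Coefficients are stored as integer multiples of $\eta/(4D_L)$, a form that all operations preserve. A coefficient sent in line 1 needs $b_i+1$ digits and an exponent of $O(\log b_L)$ bits. A bid needs $O(\log b_i)$ bits, and every other field needs $O(1)$ bits. Since $L\le\log b_L$, the total is
$$\sum_{i=0}^{L}O(b_i+\log b_L+T_i\log b_i)=O(b_L/\eta)=O(\varepsilon^{-1}\log(\Delta/\varepsilon)).$$

### 4.2 A Matching Lower Bound

The lower bounds in this section and the next allow identifiers, unbounded messages, and unbounded memory. They hold from every global state, including one in which all nodes know the entire weighted graph before the fault.

▶ **Theorem 4.6.** *Fix $\alpha\ge1$. For every sufficiently large $k\le\Delta+1$, there is a graph with unit weights that has the following property. For every deterministic algorithm and every global state, a single round of intensity at most $k$ can ensure that the output $\Omega(\log k/\log\log k)$ rounds later is not an $\alpha$-approximate vertex cover.*

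Let Γ be a graph. An *$r$-local rule* on Γ maps each edge set $M\subseteq E(\Gamma)$ to a node set $C(M)$, so that whether $u\in C(M)$ is determined by the restriction of $M$ to the edges with an endpoint within distance $r-1$ of $u$ in Γ. The rule may depend arbitrarily on Γ and on $u$.

▶ **Lemma 4.7.** *Let $\alpha,r\ge1$ be integers, $\beta=10\alpha(r+1)$, and $d=2\beta^{2r+1}$. Let Γ be a finite $d$-regular graph of girth at least $2r+2$. For every $r$-local rule on Γ, there is a set $M$ such that $C(M)$ is not an $\alpha$-approximate minimum vertex cover of $(V(\Gamma),M)$.*

*Proof.* **Types.** A *type* is a word of length at most $r+1$ over $\{0,\dots,r\}$ in which no letter $j$ is immediately followed by $j+1$. Write $\lambda$ for the empty word. For a type $\theta$ and $0\le j\le r+1$, define $\sigma_j(\theta)$ as follows. If $\theta$ ends in the letter $j-1$, delete that letter. Otherwise, if $j\le r$ and $|\theta|\le r$, append $j$. In the remaining cases $\sigma_j(\theta)$ is undefined.

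Let $\pi(\theta)=\beta^{-|\theta|}/Z$, where $Z$ makes $\pi$ a probability distribution. Since $Z\le\sum_{m\ge0}((r+1)/\beta)^m$, we have
$$\pi(\lambda)=1/Z\ge1-1/(10\alpha).$$
Set $P(\theta,\varphi)=\beta^j/(d\,\pi(\varphi))$ if $\varphi=\sigma_j(\theta)$ for some $j$, and $P(\theta,\varphi)=0$ otherwise. If $\varphi$ is $\theta$ with $j$ appended, then $\theta=\sigma_{j+1}(\varphi)$ and $\pi(\theta)=\beta\pi(\varphi)$. It follows that $P$ is symmetric and that $P\le\beta^r\cdot Z\beta^{r+1}/d\le1$.

Give each node of Γ an independent type drawn from $\pi$. Then put each edge in $M$ independently with probability $P(\theta,\varphi)$, where $\theta$ and $\varphi$ are the types of its endpoints. The rule sees $M$ but not the types.

**Indistinguishability.** Apply the same experiment to a complete $(d-1)$-ary tree of depth $h$. Let $\mu_h(\theta)$ be the law of the chosen edge set, given that the root has type $\theta$. For $0\le h\le r$, let $\rho_h(\theta)$ be the word left after deleting the longest prefix of $\theta$ whose letters are all at most $r-h$. We claim that
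$$|\theta|,|\theta'|\le r+1-h\ \text{ and }\ \rho_h(\theta)=\rho_h(\theta')\quad\Longrightarrow\quad\mu_h(\theta)=\mu_h(\theta'). \tag{4}$$

We use induction on $h$, the case $h=0$ being trivial. Let $h\ge1$, so that $|\theta|,|\theta'|\le r$. We first show that $\sigma_j(\theta)$ and $\sigma_j(\theta')$ are defined for the same $j$ and have the same image under $\rho_{h-1}$.

- Suppose that $\rho_h(\theta)=\rho_h(\theta')$ is nonempty. Then $\sigma_j$ acts in the same way on this common suffix. The two results differ only in prefixes whose letters are at most $r-h$, and $\rho_{h-1}$ deletes these prefixes.
- Otherwise all letters of both words are at most $r-h$. Then exactly $\sigma_0,\dots,\sigma_r$ are defined on each. For $j\le r-h+1$, both results have image $\lambda$. For larger $j$, the letter $j$ is appended to both words, and both results have the one-letter image $j$.

The results have length at most $r+1-(h-1)$. By induction, $\mu_{h-1}(\sigma_j(\theta))=\mu_{h-1}(\sigma_j(\theta'))$ whenever these are defined.

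Given the root type $\theta$, the branches below the root are independent and identically distributed. Consider one branch. On the event that its top edge is chosen, the rest of the branch is distributed according to the sub-probability measure
$$\nu(\theta)=\sum_\varphi\pi(\varphi)P(\theta,\varphi)\,\mu_{h-1}(\varphi)=\frac1d\sum_j\beta^j\mu_{h-1}(\sigma_j(\theta)).$$
On the complementary event, the measure is $\sum_\varphi\pi(\varphi)\mu_{h-1}(\varphi)-\nu(\theta)$. We have shown that $\nu(\theta)=\nu(\theta')$, so (4) follows. Taking $h=r$ gives $\mu_r(\lambda)=\mu_r(0)$, where $0$ denotes the one-letter word.

**Counting.** Suppose that $C=C(M)$ is always an $\alpha$-approximate vertex cover, and let $N=|V(\Gamma)|$. Since $P(\lambda,\lambda)=0$, the nodes of nonempty type cover $M$. Hence
$$\mathbb E|C|\le\alpha(1-\pi(\lambda))N\le N/10. \tag{5}$$

For an edge $uv$ of Γ, let $E_{uv}$ be the event that $uv\in M$, $u$ has type $\lambda$, and $v$ has type $0$. Its probability is $\pi(\lambda)/d$. The decisions of $u$ and $v$ depend only on the edge $uv$ and on the two depth-$r$ trees hanging from its endpoints. These trees are disjoint by the girth assumption. Since $\mu_r(\lambda)=\mu_r(0)$, the restriction of $M$ to them has the same law given $E_{uv}$ as given $E_{vu}$. The edge $uv$ must be covered, so
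$$\Pr[u\in C\mid E_{uv}]+\Pr[v\in C\mid E_{vu}]\ge1 .$$

Let $J_u$ be the number of neighbors $v$ for which $E_{uv}$ occurs. Summing over the $Nd/2$ edges gives $\mathbb E\sum_{u\in C}J_u\ge\pi(\lambda)N/2$. Given that $u$ has type $\lambda$, the variable $J_u$ is binomial with parameters $d$ and $1/d$, and otherwise it is 0. Thus $\mathbb E J_u^2\le2\pi(\lambda)$. By the Cauchy–Schwarz inequality,
$$(\pi(\lambda)N/2)^2\le\mathbb E|C|\cdot2\pi(\lambda)N .$$
Hence $\mathbb E|C|\ge\pi(\lambda)N/8\ge9N/80$, which contradicts (5). ◀

*Proof of Theorem 4.6.* Round $\alpha$ up to an integer. In Lemma 4.7, take the largest $r$ with $d+1\le k$. Since $\log d=O(r\log r)$, we have $r=\Omega(\log k/\log\log k)$.

Fix any global state on Γ. In round $s$, the adversary hits all nodes and deletes the edges outside a set $M$, but lets the nodes follow the algorithm. The intensity is $d+1\le k$. The state before round $s$ does not depend on $M$, so the output at the end of round $s+r-2$ is an $r$-local rule. By Lemma 4.7, it fails for some $M$. ◀

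### 4.3 Minimum Weight Dominating Set in Bounded Arboricity Graphs

A set $X$ is *dominating* if it meets every closed neighborhood. The *arboricity* of a graph is the least number of forests that cover its edges. For bounded arboricity, a constant-factor approximation of MWDS can be computed from scratch in $O(\log\Delta)$ rounds [10]. The next theorem shows that one fault per neighborhood can cost nearly as much.

▶ **Theorem 4.8.** *Fix $\alpha\ge1$. For every sufficiently large Δ, there is a graph of arboricity 2 and maximum degree at most Δ, with weights in $\{0,1\}$, that has the following property. For every deterministic algorithm and every global state, a single round of intensity 1 that only changes weights can ensure that the output $\Omega(\log\Delta/\log\log\Delta)$ rounds later is not an $\alpha$-approximation for MWDS.*

*Proof.* Round $\alpha$ up to an integer. Take Γ as in Lemma 4.7, with the largest $r$ for which $d+1\le\Delta$. Then $r=\Omega(\log\Delta/\log\log\Delta)$. Build a graph $G$ as follows.

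- Give each node of Γ weight 1, and attach to it a leaf of weight 0.
- Subdivide each edge $f$ of Γ by a node $m_f$ of weight 1.
- Attach to each $m_f$ a path $m_f,p_f,q_f$ whose two new nodes have weight 0.

The maximum degree is $d+1$. Putting the two halves of each subdivided edge in different classes gives two star forests, and the attached leaves and paths can be added to either one. So $G$ has arboricity 2.

Fix any global state. In round $s$, the adversary hits all nodes $p_f$ and raises the weight of $p_f$ to 1 for each $f$ in a set $M$. All nodes follow the algorithm. No closed neighborhood contains two hit nodes, so the intensity is 1.

Let $X$ be the output at the end of round $s+r-2$. Fix in advance one endpoint of each edge of Γ. Let $C(M)$ consist of $X\cap V(\Gamma)$ and the fixed endpoint of every $f\in M$ for which $X$ contains $m_f$ or $p_f$. Then $|C(M)|\le w(X)$.

If $X$ dominates every $m_f$, then $C(M)$ covers $M$. Conversely, any vertex cover of $(V(\Gamma),M)$, together with all nodes of weight 0, dominates $G$. Hence, if $X$ is an $\alpha$-approximation for MWDS, then $C(M)$ is an $\alpha$-approximate vertex cover of $(V(\Gamma),M)$.

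Whether $u\in C(M)$ is determined by the outputs and weights within distance 2 of $u$ in $G$. After the $r-1$ rounds $s,\dots,s+r-2$, these depend only on the new weights within distance $r+1$ of $u$. If the nearer endpoint of $f$ is at distance $h$ from $u$ in Γ, then $p_f$ is at distance $2h+2$ from $u$ in $G$. So only edges with $h\le(r-1)/2$ matter, and $C$ is an $r$-local rule. By Lemma 4.7, it fails for some $M$. ◀

The same bound holds with a fixed graph and fixed weights if the faults may persist. The adversary uses the final weights from the start. In every round before $s$, it hits the nodes $p_f$ and makes them act as if their weight were 0.

## 5 Discussion

The optimal deterministic recovery time for constant-factor MWVC approximation with ratio above 2 is $\Theta(\log k/\log\log k)$, while MWDS admits no bound in terms of $k$ alone. We have not settled the question for maximum weight independent set, the third problem of [11].

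Our algorithm has three costs that the MWVC algorithm of [11] does not have: it needs a degree bound, it stores $R_L$ sets of variables per port, and its output may change after it has become correct. It would be interesting to know whether the same recovery time is possible with an output that stays fixed. Another open question is the optimal dependence on the total number of hit nodes, for which Theorem 4.1 gives an upper bound but Theorem 4.6 does not give a matching lower bound.
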